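# THE ORIGINAL SIGN ACCORD ALGORITHM IS EXPONENTIAL ON AVERAGE ON ITS OWN TEST DISTRIBUTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rohn's sign accord algorithm for $Ax+B|x|=b$ was reported to need about $0.11n$ iterations on average. We analyze the algorithm as published in 2009, in exact arithmetic, on the distribution of the published test: the entries of $A$, $B/\beta$ and $b$ are independent and uniform on $[-1,1]$. For $n\ge 38$ and $0<\beta\le1$, the mean number of iterations is at least $c\beta^2 2^n$ and at most $2n+36n^7(1+2\ln(1/\beta))\beta^2 2^n$. For the published parameters it exceeds $10^{59}$. For fixed $\beta$ and $n\to\infty$, the mean is asymptotic to a positive multiple of $2^n$, the probability of finding a solution tends to zero, and so does the probability of making a number of iterations proportional to $n$. The exponential mean is caused by rare cycles. The last two conclusions remain true if cycles are detected.

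## 1. Introduction

The sign accord algorithm of Rohn [8] takes an absolute value equation

$$Ax+B|x|=b,\qquad A,B\in\mathbb R^{n\times n},\quad b\in\mathbb R^n, \tag{1.1}$$

and either solves it or concludes that the interval matrix $[A-|B|,A+|B|]$ contains a singular matrix. (See [3] for a survey of the equation.) It never makes more than $2^n$ iterations. Two further assertions in [8] rest on experiments: that the average number of iterations is about $0.11n$, and that a verdict of singularity nearly always comes with a singular matrix. In the experiment printed there, the entries of $A$, $B/\beta$ and $b$ are independent and uniform on $[-1,1]$, with $n=500$ and $\beta=0.01$.

The lower bounds known to us concern specially constructed data. The algorithm uses the least-index rule of Murty [6], which has an exponential worst case [7]. Chen and Xia [2] recently gave strongly contractive equations on which it makes exactly $2^{n-1}-1$ iterations, and they note that this is not a robustness or smoothed-complexity result. For random complementarity problems, Megiddo [5] proved that the ray used by Lemke's method meets exponentially many cones on average, but that count bounds the work of the method only from above.

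We show that, for fixed $\beta\in(0,1]$, the worst-case bound $2^n$ can be improved by at most a constant factor *even on average over the test distribution of [8]*. Theorem 3.1 gives this result and determines the power of $\beta$ involved. Theorem 4.1 describes the limit $n\to\infty$ and shows that a linear number of iterations is not typical either. Both theorems allow any starting vector computed from $A$ and $b$. Section 2 contains the auxiliary results, and Section 5 treats the published parameters.

The long runs that we exhibit are cycles on equations whose interval matrix is singular. A later version of the algorithm [9] has an earlier stopping test that interrupts such cycles. Our exponential bound does not apply to that version, but Corollary 4.2 does.

We use the following notation. $Y_n=\{-1,1\}^n$, $e$ is the vector of ones, $T_z=\operatorname{diag}(z)$, and

$$M_z=A+BT_z,\qquad x_z=M_z^{-1}b .$$

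An index $j$ is *in accord* at $z$ if $z_j(x_z)_j\ge0$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $s_\ell(F)$ is the $\ell$th smallest singular value of a square or tall matrix $F$. "Within $\varepsilon$" is meant entrywise. A Gaussian matrix has independent standard normal entries, and $\Phi$ is the standard normal distribution function.

## 2. Auxiliary results

Fig. 2.1 restates the algorithm. By [8, (3.4)], its determinant ratio equals the quantity $1+2z_kC_{kk}$ tested in [8]. We omit the two initial tests for singularity of $A$ and $M_z$, which have probability zero of stopping a run on our data.

```
z = sgn(A^{-1} b);  p = 0
while some index is not in accord at z
    select the least such index k
    z' = z with the kth sign reversed
    if det M_{z'} / det M_z <= 0, exit (M)
    p_k = p_k + 1;  if p_k > 2^{n-k}, exit (C)
    z = z'
end
exit (S)
```

FIG. 2.1. *The algorithm of [8].*

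Exit (S) returns a solution, exit (M) returns a singular matrix, and the counter exit (C) states singularity without a matrix. Let $N$ be the number of iterations, that is, of selections. The counters ensure that $N\le 2^n$.

**Definition.** In the *test distribution* with parameter $\beta\in(0,1]$ we have $B=\beta G$, and all entries of $A,G,b$ are independent and uniform on $[-1,1]$. A *starting rule* is a measurable function $z(A,b)\in Y_n$ used in place of $\operatorname{sgn}(A^{-1}b)$, which is itself such a rule.

**Definition.** The *walk* from $z$ is the run of Fig. 2.1 started at $z$ with the counter line deleted. Its *record* is the sequence of selected indices together with the exit, if there is one. A record is *failing* if it is infinite or ends with (M). We write $\mathcal R_k$ for the set of failing records that contain only indices $\le k$.

A walk with a record in $\mathcal R_k$ moves deterministically among $2^k$ sign vectors. Hence $\mathcal R_k$ is finite, and its infinite records are eventually periodic. Clearly,

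$$\text{an infinite record in }\mathcal R_k\text{ forces exit (C) and }N>2^{n-k}. \tag{2.1}$$

A walk does not change if $A,B,b$ are multiplied on the left by the same nonsingular matrix, or if $b$ is multiplied by a positive number.

Our first observation is that the beginning of a walk is the walk of a small equation.

**PROPOSITION 2.1.** *Let $M_z$ be nonsingular and $1\le k\le n$. Let $H$ consist of the last $n-k$ columns of $M_z$, and let the columns of $U\in\mathbb R^{n\times k}$ be an orthonormal basis of $\ker H^T$. Let $A_1,B_1$ consist of the first $k$ columns of $A,B$, and define the reduced data*

$$\tilde A=U^TA_1,\quad \tilde B=U^TB_1,\quad \tilde b=U^Tb,\quad \tilde z=(z_1,\dots,z_k).$$

*The walk from $z$ and the reduced walk from $\tilde z$ agree unless and until the latter reaches (S). In particular, one of them has a given record $w\in\mathcal R_k$ if and only if the other does.*

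*Proof.* Complete $U$ to an orthogonal matrix $(U,V)$. If $y\in Y_n$ agrees with $z$ beyond position $k$, then

$$(U,V)^TM_y=\begin{pmatrix}\tilde A+\tilde BT_{\tilde y}&0\\ *&V^TH\end{pmatrix}.$$

Thus the determinant ratios of the two equations coincide, and the first $k$ entries of $x_y$ form the corresponding vector of the reduced equation. When the reduced walk reaches (S), the original walk either reaches (S) or selects an index greater than $k$. $\square$

For the test distribution and a starting rule $z$, write $A=(A_1,A_2)$. Let $G_1$ consist of the first $k$ columns of $G$, and $G_2$ of the last $n-k$ columns of $GT_z$. The entries of $G$ are symmetric and $z$ depends only on $(A,b)$. Therefore

$$A_1,A_2,G_1,G_2,b\ \text{ are independent with independent uniform entries, and }\ H=A_2+\beta G_2. \tag{2.2}$$

We take $U$ to be a measurable function of $H$ and put $\tilde G=U^TG_1$.

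The next proposition uses Ball's theorem [1]: every section of the unit cube by a subspace of codimension $k$ through its center has volume at most $2^{k/2}$. Let $1/\lambda_k$ be six times the volume of a ball of radius $\sqrt{3k}$ in $\mathbb R^k$. In particular, $\lambda_3=1/(216\pi)$.

**PROPOSITION 2.2.** *Let $\xi$ be uniform on $[-1,1]^n$ and let $U\in\mathbb R^{n\times k}$ have orthonormal columns. The density $f$ of $U^T\xi$ satisfies $f\le2^{-k/2}$ everywhere, and $f(y)\ge\lambda_k$ for $\|y\|\le1/2$.*

*Proof.* As a marginal of the uniform density on a symmetric convex body, $f$ is even and log-concave. So it is largest at $0$, and Ball's theorem gives the upper bound.

The set $K=\{f\ge\lambda_k\}$ is convex and symmetric. If it misses a point of norm at most $1/2$, then by separation it lies in a slab $\{y:|v^Ty|\le1/2\}$ with $\|v\|=1$. The upper bound in dimension one then gives $\mathbb P(U^T\xi\in K)\le2^{-1/2}$. The points outside $K$ of norm at most $\sqrt{3k}$ have probability at most $1/6$. The points of larger norm have probability at most $1/9$, because $\mathbb E\|U^T\xi\|^2=k/3$. This is a contradiction, since $2^{-1/2}+1/6+1/9<1$. $\square$

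**COROLLARY 2.3.** *Let $\mathcal S\subset\mathbb R^{k\times(k+1)}$ and $\mathcal G_y\subset\mathbb R^{k\times k}$, $y\in Y_k$, be Borel sets of matrices whose columns have norm at most $1/2$. For the test distribution with $n\ge k$ and any starting rule,*

$$\mathbb P\big((\tilde A,\tilde b)\in\mathcal S,\ \tilde G\in\mathcal G_{\tilde z}\big)\ge\lambda_k^{2k+1}\operatorname{vol}(\mathcal S)\min_y\operatorname{vol}(\mathcal G_y).$$

*Proof.* Condition on $A,b,G_2$, which fixes $U$ and $\tilde z$, and apply Proposition 2.2 to the columns of $G_1$. Then condition on $A_2,G_2$ only, and apply it to the columns of $(A_1,b)$. $\square$

This bound does not depend on $n$. It remains to find small equations with infinite walks. Cycles of length six in dimension three are known for other selection rules [11]. Here a cycle has to obey the least-index rule and pass every determinant test.

**PROPOSITION 2.4.** *Let $(A_0,B_0,b_0)$ be the data of the system*

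$$x_1+x_2+x_3=0,\qquad |x_1|+|x_3|=2,\qquad |x_2|+|x_3|=-1 .$$

*For $y=\pm(1,1,-1)$ let $B^y$ be $B_0$ with its last two columns exchanged, and for all other $y\in Y_3$ let $B^y=B_0$. For all data within $1/120$ of $(A_0,B^y,b_0)$, the walk from $y$ is infinite.*

*Proof.* For the unperturbed system, $u=T_zx_z$ solves $W_zu=b_0$, where

$$W_z=M_zT_z=\begin{pmatrix}z_1&z_2&z_3\\1&0&1\\0&1&1\end{pmatrix}.$$

Direct substitution gives a cycle of length six:

| $z$ | $\det M_z$ | $u$ | selected index |
|---|---|---|---|
| $\pm(1,1,1)$ | $-1$ | $(1,-2,1)$ | 2 |
| $\pm(1,-1,1)$ | $-1$ | $(5,2,-3)$ | 3 |
| $\pm(1,-1,-1)$ | $-1$ | $(-1,-4,3)$ | 1 |

For these $z$, the solution of $W_zv=r$ is $v_3=\pm(r_1-z_1r_2-z_2r_3)$, $v_1=r_2-v_3$, $v_2=r_3-v_3$. Hence $\|W_z^{-1}\|_\infty\le4$.

A perturbation of the data by at most $\varepsilon=1/120$ changes $W_z$ by a matrix $E$ with entries at most $2\varepsilon$ in modulus, so $\|W_z^{-1}E\|_\infty\le1/5$. The determinant therefore keeps its sign, and $\|(W_z+E)^{-1}\|_\infty\le5$. Each entry of $u$ changes by at most $5(\varepsilon+2\varepsilon\|u\|_1)\le105/120<1$, so it keeps its sign as well.

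Exchanging the last two variables leaves $A_0$ unchanged, and the same variable is still selected in each row of the table. The resulting cycle passes through $\pm(1,1,-1)$. $\square$

To obtain the right power of $\beta$ we need an example in which absolute values occur in one equation only.

**PROPOSITION 2.5.** *Let $k=38$. There exist $\theta\in\mathbb R^k$, $\varepsilon\in(0,1/2]$ and vectors $g^y\in\mathbb R^k$, $y\in Y_k$, such that the walk from $y$ is infinite for all data within $\varepsilon$ of those of the system*

$$x_j-x_k=\theta_k-\theta_j\quad(j=1,\dots,k-1),\qquad (g^y)^T|x|=0. \tag{2.3}$$

*Proof.* For a system of this form with vector $g$, put $f_z(t)=\sum_jg_jz_j(t-\theta_j)$. Then $\det M_z$ is the slope of $f_z$, and $(x_z)_j=t-\theta_j$, where $t$ is the root of $f_z$.

First consider six signs, with $\tau=(4,3,0,0,1,2)$, $h=(30,-30,-6,6,-6,30)$ and

$$F_z(t)=31t-89-\sum_{j:\,z_j=-1}h_j(t-\tau_j).$$

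At the root $t$ of $F_z$, select the least $j$ with $z_j(t-\tau_j)<0$. This gives a cycle of length twelve.

| step | $z$ | $F_z(t)$ | $j$ | step | $z$ | $F_z(t)$ | $j$ |
|---|---|---|---|---|---|---|---|
| 1 | `++++++` | $31t-89$ | 1 | 7 | `------` | $7t-5$ | 3 |
| 2 | `-+++++` | $t+31$ | 2 | 8 | `--+---` | $t-5$ | 1 |
| 3 | `--++++` | $31t-59$ | 6 | 9 | `+-+---` | $31t-125$ | 2 |
| 4 | `--+++-` | $t+1$ | 3 | 10 | `+++---` | $t-35$ | 4 |
| 5 | `---++-` | $7t+1$ | 4 | 11 | `++++--` | $7t-35$ | 5 |
| 6 | `----+-` | $t+1$ | 5 | 12 | `+++++-` | $t-29$ | 6 |

All slopes are positive, no root equals any $\tau_j$, and the cycle contains both $e$ and $-e$. Fix $\eta>0$ so small that moving each $\tau_j$ by at most $4\eta$ preserves the signs of all the numbers $t-\tau_j$. Put

$$\theta_{6(i-1)+j}=\tau_i+\eta\tau_j\quad(1\le i,j\le6),\qquad\theta_{37}=0,\quad\theta_{38}=1 .$$

This divides the first 36 indices into six blocks, numbered by $i$.

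Given $y$, choose six *active* indices as follows. If every block contains an index where $y$ equals $1$, take one such index from each block. Otherwise take all of a block $i$ on which $y$ equals $-1$. Let $g^y$ have the values $h_1/2,\dots,h_6/2$ at the active indices, in increasing order, and the value $0$ at the other indices $\le36$.

With $z_{37},z_{38}$ fixed at $y_{37},y_{38}$, the last two entries of $g^y$ can add any affine function to $f_z$. Choose them so that, when all active signs are positive, $f_z$ equals $31t-89$ in the first case, and $\eta(31t'-89)$ with $t=\tau_i+\eta t'$ in the second. Then add a small constant so that none of the twelve roots equals any $\theta_j$.

The active signs start at step 1 or step 7 and follow the table. Reversing an inactive sign with index $\le36$ leaves $M_z$ unchanged and brings that index into accord. Indices 37 and 38 are never selected, because some active index is always out of accord. Thus the walk is infinite.

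At the finitely many sign vectors visited, the determinant and all entries of $x_z$ are nonzero. The walk is therefore the same for all nearby data. Take the smallest of the resulting radii over $y\in Y_k$. $\square$

## 3. The mean number of iterations

We can now prove the main result.

**THEOREM 3.1.** *There is an absolute constant $c>0$ with the following property. Let $n\ge38$ and $0<\beta\le1$, and put*

$$\Lambda=36n^7\beta^2\big(1+2\ln(1/\beta)\big).$$

*On the test distribution, the algorithm of Fig. 2.1 with any starting rule satisfies*

$$c\beta^22^n\le\mathbb EN\le2n+\Lambda2^n,\qquad c\beta^2\le\mathbb P(\mathrm C)\le\Lambda,\qquad \mathbb P(\mathrm M)\ge c\beta .$$

**Comment 1.** For fixed $\beta$, the mean is of the same order as the worst-case bound $2^n$. If $\beta=\beta_n$ varies with $n$, the mean is polynomially bounded if and only if $2^{n/2}\beta_n$ is.

**Comment 2.** For fixed $n\ge38$, the ratio $\mathbb P(\mathrm C)/\mathbb P(\mathrm M)$ tends to zero with $\beta$. In this sense it is true that a verdict of singularity nearly always comes with a matrix. For fixed $\beta$, however, the probability of the exception stays bounded away from zero as $n$ grows.

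*Proof.* There are four steps.

*1. Lower bounds for (C) and for the mean.* Take $k=38$ and $\varepsilon$ from Proposition 2.5, and put $\delta=\varepsilon/k$. Let $(A^*,B^y,b^*)$ be the data of (2.3). The last row of $(A^*,b^*)$ is zero. Its other rows form a matrix $W^*$ whose leading square block is the identity. Only the last row of $B^y$ is nonzero.

Let $\mathcal G_y$ be the set of matrices within $\delta$ of $B^y$. Let $\mathcal S$ consist of the matrices

$$\begin{pmatrix}W\\ \mu^TW+\beta r^T\end{pmatrix}\in\mathbb R^{k\times(k+1)},$$

where $W$ is within $\delta$ of $W^*$, $\mu\in[-1,1]^{k-1}$, and $r=(0,\dots,0,r_k,r_{k+1})^T$ with $|r_k|,|r_{k+1}|\le\delta$.

The leading square block $W_1$ of $W$ satisfies $\|W_1-I\|_\infty\le1/2$, so $|\det W_1|\ge2^{-k}$. For fixed $W$, the linear map from $(\mu,r_k,r_{k+1})$ to the last row has determinant $\beta^2\det W_1$. Hence $\operatorname{vol}(\mathcal S)\ge c_1\beta^2$ with an absolute constant $c_1>0$.

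All these sets are bounded uniformly in $\beta$. Choose an absolute constant $s>0$ such that the matrices in $s\mathcal S$ and $s\mathcal G_y$ have columns of norm at most $1/2$. By Corollary 2.3, the event

$$(\tilde A,\tilde b)\in s\mathcal S,\qquad\tilde G\in s\mathcal G_{\tilde z}$$

has probability at least $c_2\beta^2$, with an absolute constant $c_2>0$.

On this event, divide the reduced system by $s$, subtract from its last equation the combination of the others with coefficients $\mu$, and divide the last equation by $\beta$. These operations preserve the walk. The matrix $(\tilde A,\tilde b)$ now has rows $W$ and $r^T$, so it is within $\delta$ of $(A^*,b^*)$. The first $k-1$ rows of $\tilde B$ are within $\beta\delta$ of zero, and its last row is within $\delta+(k-1)\delta=\varepsilon$ of $(g^{\tilde z})^T$. By Proposition 2.5 the reduced walk is infinite. Proposition 2.1 and (2.1) give

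$$\mathbb P(\mathrm C)\ge c_2\beta^2,\qquad\mathbb EN\ge c_2\beta^22^{n-38}.$$

*2. Lower bound for (M).* Apply Corollary 2.3 with $k=1$ to the event

$$|\tilde A|<\beta/4,\qquad 0<\tilde b\le1/2,\qquad -1/2\le\tilde G\le-1/4 .$$

Its probability is at least $\lambda_1^3\beta/16$. On it, $z_1(x_z)_1=\tilde b/(z_1\tilde A+\beta\tilde G)<0$, and the numbers $\tilde A\pm\beta\tilde G$ have opposite signs. So the first iteration ends with (M).

*3. A condition for a short run.* Let $A^{(j)}$ be $A$ with column $j$ replaced by $b$. Call $j$ *weak* if $s_1(A^{(j)})\le\beta n$. By Cramer's rule,

$$(x_z)_j\det M_z=\det(A^{(j)}+E),$$

where $E$ is $BT_z$ with column $j$ replaced by zero. The right-hand side does not depend on $z_j$. Since $\|E\|\le\beta n$, its sign does not depend on $z$ at all unless $j$ is weak.

The sign of $\det M_z$ is constant along a walk. Hence no index is selected twice in succession, and an index that is not weak is selected at most once.

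Suppose that $j$ is the only weak index. When $j$ is first selected, all smaller indices are in accord, and they remain so. Between two selections of $j$, a larger index must therefore be selected. Thus $j$ is selected at most $1+n-j\le2^{n-j}$ times. Consequently, if at most one index is weak, then $N\le2n$ and exit (C) does not occur.

*4. Two weak indices are unlikely.* Consider the indices 1 and 2. Let $F=(b,A_{\bullet3},\dots,A_{\bullet n})$, let $w$ be a unit vector with $w^TF=0$, and put $\sigma=s_1(F)\le\sqrt n$ and $d=\beta n$.

Let $a$ be $A_{\bullet1}$ or $A_{\bullet2}$. We claim that $s_1((F,a))\le d$ implies

$$|w^Ta|\le4\sqrt n\,d/\sigma. \tag{3.1}$$

This is trivial if $d/\sigma>1/2$. Otherwise take a unit vector $u$ with $\|u^T(F,a)\|\le d$, and write $u=\alpha w+u'$ with $u'\perp w$. Then $\|u'\|\le d/\sigma$, so $|\alpha|\ge1/2$ and $|w^Ta|\le2(d+\sqrt n\,d/\sigma)$. This proves (3.1).

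Given $F$, the two choices of $a$ are independent. By Proposition 2.2,

$$\mathbb P(1\text{ and }2\text{ are weak})\le\mathbb E\min\{1,\ 36n^3\beta^2/\sigma^2\}. \tag{3.2}$$

If $\sigma\le t$, some column of $F$ lies within Euclidean distance $t\sqrt n$ of the span of the other $n-2$ columns. Proposition 2.2 in dimension two gives $\mathbb P(\sigma\le t)\le n\cdot\frac12\pi nt^2\le2n^2t^2$. With $m=72n^5\beta^2\ge\beta^2$, the right-hand side of (3.2) is therefore at most

$$\int_0^1\min\{1,m/v\}\,dv\le m\big(1+2\ln(1/\beta)\big).$$

Summing over fewer than $n^2/2$ pairs shows that two weak indices exist with probability at most $\Lambda$. Step 3 and the bound $N\le2^n$ finish the proof. $\square$

## 4. The limit theorem

An exponential mean would still be compatible with a typical run of $0.11n$ iterations. The next theorem excludes this for large $n$. The device of projecting a random matrix to a small one and applying the central limit theorem is due to Tao and Vu [12], who used it for the least singular value.

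**THEOREM 4.1.** *Fix $\beta\in(0,1]$. There exist numbers $q\in(0,1)$, $\gamma>0$ and $\pi_1,\pi_2,\ldots\ge0$ with $\sum_t\pi_t=1-q$, depending only on $\beta$, such that the following holds as $n\to\infty$ for the algorithm of Fig. 2.1 on the test distribution, with any starting rules:*

(i) $\mathbb P(\mathrm S)\to0$, $\ \mathbb P(\mathrm M)\to1-q$, $\ \mathbb P(\mathrm C)\to q$;

(ii) $\mathbb P(N=t)\to\pi_t$ *for each $t\ge1$;*

(iii) $2^{-n}\,\mathbb EN\to\gamma$;

(iv) $\mathbb P(\omega_n\le N\le2^n/\omega_n)\to0$ *whenever $\omega_n\to\infty$.*

*Proof.* Steps 1 and 2 construct a probability distribution on failing records. Steps 3 to 5 show that the record of our walk converges to it, and Step 6 deduces the assertions.

*1. The Gaussian model.* Consider data of order $k$ with $B=\beta G$ and independent Gaussian $A,G,b$. The walk of $(A,B,b)$ from a fixed $y$ has the same record as the walk of $(AT_y,B,b)$ from $e$. So the law of the record does not depend on $y$, and we start at $e$.

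The reduced data of a Gaussian model are again Gaussian, because $U$ is independent of $A_1,G_1,b$. By Proposition 2.1, a record $w\in\mathcal R_k$ therefore has the same probability $\pi(w)$ in all Gaussian models of order at least $k$. If $S_k$ is the probability that the walk of order $k$ reaches (S), then

$$\sum_{w\in\mathcal R_k}\pi(w)=1-S_k .$$

In particular, $S_k$ is nonincreasing.

*2. The probabilities $S_k$ tend to zero.* In the model of order $k\ge2$, put $p^\pm=(A_{\bullet k}\pm B_{\bullet k})/\sqrt{1+\beta^2}$. Then

$$p^-=\frac{1-\beta^2}{1+\beta^2}\,p^++\frac{2\beta}{1+\beta^2}\,h, \tag{4.1}$$

where $h$ is a Gaussian vector independent of $p^+$, of $b$, and of the first $k-1$ columns of $A$ and $B$.

Let $\mathcal E$ be the event that the reduced walk of order $k-1$ reaches (S), so that $\mathbb P(\mathcal E)=S_{k-1}$. On $\mathcal E$, the full walk arrives at a sign vector $Z$ with $Z_k=1$ at which the first $k-1$ indices are in accord. For $y\in Y_k$ with $y_k=1$, let $D_y$ be the distance of $p^+$ from the span of the first $k-1$ columns of $M_y$.

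For fixed $y$ and $t>0$ we have $\mathbb P(D_y>t)=2\Phi(-t)$. Reversing a column of $M_y$ preserves the law of $(M_y,b)$ and the value of $D_y$, and it reverses exactly one entry of $x_y$. Hence

$$\mathbb P(D_y>t,\ \text{the first }k-1\text{ indices are in accord at }y)=2^{-(k-1)}\cdot2\Phi(-t).$$

Summation over the $2^{k-1}$ vectors $y$ gives $\mathbb P(\mathcal E,\ D_Z>t)\le2\Phi(-t)$.

Replacing $p^+$ by $-p^+$ preserves $\mathcal E$, $Z$ and $D_Z$, and reverses $(x_Z)_k$. Consequently, with probability at least $\frac12(S_{k-1}-2\Phi(-t))$, the event $\mathcal E$ occurs, $D_Z\le t$, and $k$ is selected at $Z$.

All of this is independent of $h$. By (4.1), the determinant ratio tested next is

$$\frac{1-\beta^2+2\beta\xi/D_Z}{1+\beta^2},$$

where $\xi$ is conditionally standard normal. When $D_Z\le t$, it is negative with conditional probability at least $\Phi(-t/(2\beta))$. The full walk can reach (S) only on $\mathcal E$, so

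$$S_{k-1}-S_k\ge\tfrac12\big(S_{k-1}-2\Phi(-t)\big)\,\Phi\big(-t/(2\beta)\big).$$

The left-hand side tends to zero. Thus $\lim S_k\le2\Phi(-t)$ for every $t>0$, and $\pi$ is a probability distribution on $\bigcup_k\mathcal R_k$.

*3. The entries of $U$ are small.* We return to the test distribution, multiplied by $\sqrt3$ so that the entries of $A,G,b$ have variance one. Fix $k$ and use the notation of (2.2).

We begin with a deterministic inequality. Let $F$ be a tall matrix, $v$ a unit vector, and $F'=(I-vv^T)F$. Let $\Pi$ be the orthogonal projector onto eigenvectors of $F'^TF'$ belonging to its $\ell$ smallest eigenvalues. Every unit vector $u\in\ker F^T$ satisfies

$$|u^Tv|\;\|\Pi F^Tv\|\le s_\ell(F). \tag{4.2}$$

Indeed, $(u^Tv)F^Tv=-F'^Tu$, and $\|\Pi F'^T\|=s_\ell(F')\le s_\ell(F)$.

Now let $F$ be $m\times(m-k)$, with independent centered entries from a fixed law of variance $\sigma^2\in[1,2]$. By the Marchenko–Pastur theorem [4], the empirical distribution of the singular values of $F/(\sigma\sqrt m)$ converges in probability to the density $\sqrt{4-s^2}/\pi$ on $[0,2]$. For fixed $\eta\in(0,1)$, the limit gives mass greater than $\eta/3$ to $[0,\eta/\sigma]$. Therefore

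$$\mathbb P\big(s_\ell(F)\le\eta\sqrt m\big)\to1\quad(m\to\infty),\qquad\ell=\lceil\eta m/3\rceil. \tag{4.3}$$

Apply (4.2) with $F=H$ and $v$ the $i$th coordinate vector. Then $\Pi$ is independent of the $i$th row $r^T$ of $H$. For a projector of rank $\ell$ and a vector $r$ of independent, identically distributed, bounded, centered entries of variance at least one, the Hanson–Wright inequality [10] gives

$$\mathbb P(\|\Pi r\|^2<\ell/2)\le2\exp(-c'\ell),$$

where $c'>0$ depends only on the law of the entries. A union bound over $i$ and (4.3) show that $U_{ij}^2\le6\eta$ for all $i,j$, with probability tending to one. As $\eta$ is arbitrary,

$$\max_{i,j}|U_{ij}|\to0\quad\text{in probability}. \tag{4.4}$$

We shall combine this with the following form of Lindeberg's central limit theorem.

**(CLT)** Let $Q$ and $\Xi$ be random matrices with $n$ rows and fixed numbers of columns. Suppose that $Q^TQ\to I$ and $\max|Q_{ij}|\to0$ in probability. Suppose also that $\Xi$ is independent of $Q$ and has independent entries from our normalized law. Then the conditional law of $Q^T\Xi$ given $Q$ converges weakly, in probability, to that of a Gaussian matrix.

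*4. The columns of $U$ avoid any prescribed direction.* Let $v$ be a random unit vector such that $(v,A)$ is independent of $G_2$. We claim that

$$U^Tv\to0\quad\text{in probability}. \tag{4.5}$$

Fix $K>k$. Split $H=(A'+\beta G',\,H'')$, where the first part has $K-k$ columns. Let $V\in\mathbb R^{n\times K}$ be an orthonormal basis of $\ker H''^T$, chosen as a function of $H''$. Then

$$\|U^Tv\|=\operatorname{dist}\big(V^Tv,\ \operatorname{range}(V^TA'+\beta V^TG')\big).$$

Statement (4.4) holds for $V$, with $K$ in place of $k$. The matrix $A'$ is independent of $V$, and $G'$ is independent of $(v,A,V)$. By (CLT), the triples $(V^Tv,V^TA',V^TG')$ form a tight sequence, and every subsequential limit $(v_0,X,\Gamma)$ has the following properties: $\|v_0\|\le1$, the matrices $X$ and $\Gamma$ are Gaussian, and $\Gamma$ is independent of $(v_0,X)$.

Put $F=X+\beta\Gamma$. This matrix has full column rank almost surely. So, along the subsequence, $\|U^Tv\|$ converges in law to $\operatorname{dist}(v_0,\operatorname{range}F)$.

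Apply (4.2) to $F$ and $v_1=v_0/\|v_0\|$, taking any fixed unit vector if $v_0=0$, with $\ell=\lceil\eta K/3\rceil$. Given $(v_0,X)$, the vector $\Gamma^Tv_1$ is independent of $(I-v_1v_1^T)\Gamma$. Hence $\|\Pi F^Tv_1\|^2/\beta^2$ is conditionally noncentral chi-square with $\ell$ degrees of freedom, and it stochastically dominates a central one. Together with (4.3), this gives

$$\operatorname{dist}(v_0,\operatorname{range}F)^2\le6\eta/\beta^2$$

outside an event of probability at most $\varepsilon_K$. Here $\varepsilon_K$ does not depend on the subsequence and tends to zero as $K\to\infty$. Therefore

$$\limsup_{n\to\infty}\mathbb P\big(\|U^Tv\|^2\ge7\eta/\beta^2\big)\le\varepsilon_K .$$

Letting $K\to\infty$, and noting that $\eta$ is arbitrary, proves (4.5).

*5. Convergence of the record.* Fix $w\in\mathcal R_k$ and put $\Xi=(A_1,G_1,b)$. For $y\in Y_k$, let $\varphi_y(U^T\Xi)$ be the indicator that the reduced walk from $y$ has record $w$. The function $\varphi_y$ is locally constant outside a null set, and its Gaussian mean is $\pi(w)$. Put

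$$\psi_y=\mathbb E\big[\varphi_y(U^T\Xi)\mid A,G_1,b\big].$$

Construct $\hat U$ in the same way as $U$, from the same $A_2$ and an independent copy of $G_2$. Applying (4.5) to the columns of $\hat U$ gives $U^T\hat U\to0$. Thus (CLT) applies to $Q=(U,\hat U)$, and

$$\mathbb E\psi_y\to\pi(w),\qquad\mathbb E\psi_y^2=\mathbb E\big[\varphi_y(U^T\Xi)\,\varphi_y(\hat U^T\Xi)\big]\to\pi(w)^2 .$$

So $\psi_y\to\pi(w)$ in mean square. Since $\tilde z$ is a function of $(A,b)$, Proposition 2.1 yields

$$\mathbb P(\text{the walk has record }w)=\sum_{y\in Y_k}\mathbb E\big[\mathbf 1_{\{\tilde z=y\}}\psi_y\big]\to\pi(w).$$

The limits sum to one by Step 2. Hence the law of the record converges to $\pi$ in total variation.

*6. Conclusion.* Let $q$ be the $\pi$-probability of the infinite records, and $\pi_t$ that of the records of length $t$. Gaussian data have a positive density. So Proposition 2.4 gives $q>0$, and the event in Step 2 of the proof of Theorem 3.1 gives $q<1$.

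For a fixed finite failing record and large $n$, no counter reaches its limit. The exit is then (M), and $N$ is the length of the record.

For a fixed infinite record $w$, let $\phi_j$ be the frequency of $j$ in its period. Among the first $t$ selections, $j$ occurs $\phi_jt+O(1)$ times. The exit is therefore (C), and

$$2^{-n}N\to\gamma(w):=\min_{j:\,\phi_j>0}2^{-j}/\phi_j>0 .$$

Assertions (i), (ii) and (iv) now follow from convergence in total variation. Because $2^{-n}N\le1$, so does (iii), with $\gamma=\sum_{w\text{ infinite}}\pi(w)\gamma(w)$. $\square$

The version in [9] also stops when an index is selected again with no larger index selected in between. In a cycle, this happens to the largest index within one period. That version is thus covered by the following consequence.

**COROLLARY 4.2.** *Fix $\beta\in(0,1]$. Consider an algorithm that follows the walk from a starting rule, reports a solution only at (S), and stops at the latest when the walk ends or revisits a sign vector. On the test distribution, its probability of finding a solution tends to zero as $n\to\infty$. Its number of iterations $N'$ satisfies $\mathbb P(N'\ge\omega_n)\to0$ whenever $\omega_n\to\infty$.*

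*Proof.* If the record lies in $\mathcal R_k$, then no solution is reported and $N'\le2^k$. The probability of this event tends to $1-S_k$, and $S_k\to0$. $\square$

## 5. The published experiment

The example of order three gives a worse power of $\beta$ than Theorem 3.1, but it gives an explicit constant.

**PROPOSITION 5.1.** *For $n\ge3$, $0<\beta\le1$ and any starting rule, the algorithm of Fig. 2.1 on the test distribution satisfies*

$$\mathbb EN\ge10^{-72}\beta^9\,2^{n-3}.$$

*In particular, $\mathbb EN>10^{59}$ for $n=500$ and $\beta=0.01$.*

*Proof.* Use the notation of Proposition 2.4 and $k=3$. Consider the event that $\tilde A$ is within $\beta/600$ of $\beta A_0/5$, that $\tilde b$ is within $1/600$ of $b_0/5$, and that $\tilde G$ is within $1/600$ of $B^{\tilde z}/5$. All the columns involved have norm less than $1/2$. By Corollary 2.3, the event has probability at least

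$$\beta^9\,(216\pi\cdot300^3)^{-7}>10^{-72}\beta^9 .$$

On this event, the data $(5\tilde A/\beta,\,5\tilde B/\beta,\,5\tilde b)$ are within $1/120$ of $(A_0,B^{\tilde z},b_0)$, so the reduced walk is infinite. The bound follows from Proposition 2.1 and (2.1). Finally, $2^{497}>10^{149}$. $\square$

The sample of 1000 equations in [8] had a mean of about $60.7$ iterations. This is consistent with Proposition 5.1, because a sample that contained one of the cycles above would not have finished under Fig. 2.1. The 877 solutions in that sample indicate that $n=500$ is still far from the limit in Theorem 4.1. We have not obtained a rate of convergence for that theorem, and Corollary 4.2 does not determine the mean of $N'$.
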